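\documentclass{amsart}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[text={440pt,575pt},centering]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Optimal sparsification under total positivity]{Optimal Sparsification of Gaussian Graphical Models under Total Positivity via Backward Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian graphical models fitted under multivariate total positivity of order two (\MTP{}) tend to have many edges, and spectral sparsification has recently been proposed for thinning them. We ask how much fit must be given up, by any method, to bring an \MTP{} Gaussian on $d$ variables down to $m$ edges. We show that the worst-case Kullback--Leibler divergence is $(1+o(1))\,d^2/(8m)$ throughout the range $d\ll m\ll d^2$. More precisely, as $d\to\infty$, the average degree needed to lose at most $\delta<1/4$ nats per variable lies between $1/(4\delta)+1$ and $1/(4\delta)+4$. The leading constant is sixteen times smaller than in the guarantee for Spectral-\MTP{}, and half of what determinant rounding gives. It is attained by classical backward elimination, with no assumption on the graph or the condition number. For trees the worst case is exactly $\frac12\log(2^{d-1}/d)$. We also show that the optimal constant is compatible with a spectral guarantee, although maximum likelihood refitting in general is not. As an application, on any data set of $n$ observations the \MTP{} model that minimizes BIC has average degree at most $\sqrt{n/\log n}+4$, which is asymptotically sharp.
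\end{abstract}
\maketitle

\section{Introduction}

A Gaussian graphical model is useful largely because its graph is small. Constraining all partial correlations to be nonnegative, which for Gaussians is the \MTP{} property, gives a maximum likelihood estimator (MLE) that needs no penalty and exists from two observations on \citep{SH15,LUZ19}. Its graph, however, is often large. \citet{EAR26a} therefore introduced Spectral-\MTP{}, which thins the estimate with the sparsifier of \citet{BSS12} (BSS) and refits it on the remaining edges. Their analysis shows that every \MTP{} Gaussian on $d$ variables lies within Kullback--Leibler (KL) divergence about $2d^2/m$ of one with $m$ edges, however badly it is conditioned.

There is thus a universal exchange rate between edges and likelihood under total positivity, and it is natural to ask for its value. A spectral guarantee is an indirect way to bound it, because it controls the largest relative error of a quadratic form while the likelihood depends on the mean squared error.

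In this paper, we show that the exchange rate is $d^2/(8m)$. It is achieved by repeatedly deleting the edge whose removal costs the least likelihood. The main step is a structural fact: every \MTP{} Gaussian of average degree $k>4$ has an edge that can be removed, without creating any new edge, at a KL cost of at most $1/(2(k-4)^2)$. We also solve the problem exactly for trees, derive consequences for prediction and model selection, and determine how the optimal rate interacts with spectral approximation.

\paragraph{Related work.}
The bound of \citet{EAR26a} is $d\varepsilon^2/2$ for spectral accuracy $\varepsilon\le\frac12$, and BSS gives $\varepsilon^2\sim4d/m$. A sequel on Laplacian models \citep{EAR26b} has the bound $(d-1)\varepsilon^2/(4(1-\varepsilon))\sim d^2/m$. Even a sparsifier of Ramanujan quality, $\varepsilon^2\sim2d/m$, would give only $d^2/(2m)$ along this route. The best bound we can extract from the literature comes from determinant rounding. Sampling $m$ rank-one terms in proportion to their leverage scores preserves the trace term of the likelihood and multiplies the expected determinant by $\prod_{i<d}(1-i/m)$; see \citet{SX20} for $D$-optimal design and \citet{DPPR17} for spanning tree counts. This translates into a divergence of about $d^2/(4m)$. That argument applies to arbitrary vectors, and the last factor of two comes from the graph structure.

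Backward elimination in covariance selection goes back to \citet{Wer76}. Our deletion step is a second-order pruning step in the spirit of \citet{HS93}, restricted to perturbations that preserve weighted degrees, a restriction used for sparsification by \citet{Chu18}. Our lower bound is a short consequence of a determinant inequality of \citet{CS23}, who used it to reprove the spanning tree bound of \citet{McK83}. The result on trees is a sharp Gaussian counterpart of the comparison between volume and tree volume in \citet{Fei00}. For the spectral variant we combine the barrier potential of \citet{BSS12} with steps inside a subspace, as in the discrepancy approach of \citet{RR20} and \citet{LWZ25}. Guarantees free of condition numbers for the different problem of learning a sparse \MTP{} model are given by \citet{KKMM20}.

\section{Background}

\subsection{Gaussian \MTP{} models and refitting}
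Let $\cM$ be the set of positive definite $d\times d$ matrices with nonpositive off-diagonal entries. These are the precision matrices of \MTP{} Gaussians. Their inverses are entrywise nonnegative, and marginals of \MTP{} Gaussians are \MTP{} \citep[see][]{LUZ19}. We write $E(K)$ for the set of pairs $\{a,b\}$, $a\ne b$, with $K_{ab}\neq0$, and call $2|E(K)|/d$ the average degree of $K$. For a set $F$ of pairs, let $\cM(F)=\{K\in\cM:E(K)\subseteq F\}$.

The normalized log-likelihood at a covariance matrix $T$ is $\ell(K;T)=\log\det K-\tr(KT)$. We abbreviate
\[
\KL(K\|Q):=D_{\mathrm{KL}}\bigl(\mathcal N(0,K^{-1})\,\|\,\mathcal N(0,Q^{-1})\bigr)
=\tfrac12\bigl(\tr(QK^{-1})-d-\log\det(QK^{-1})\bigr).
\]
Say that $Q\in\cM$ is \emph{fitted to} $T$ if $Q^{-1}$ and $T$ agree on the diagonal and on $E(Q)$. A maximizer of $\ell(\cdot;T)$ over any $\cM(F)$ is fitted to $T$, since its diagonal and nonzero entries can be perturbed in both directions. If $Q$ is fitted to $T$, then $\ell(\cdot;T)=\ell(\cdot;Q^{-1})$ on $\cM(E(Q))$. In particular,
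\begin{equation}\label{eq:fitted}
\tr(QT)=d,\qquad \ell(Q;T)-\ell(Q';T)=2\KL(Q\|Q')\quad\text{for all }Q'\in\cM(E(Q)).
\end{equation}
For $F\subseteq E(Q)$ the maximizer of $\ell(\cdot;T)$ over $\cM(F)$ then exists and is unique, because $Q^{-1}\succ0$. We call it the \emph{refit} on $F$.

\subsection{Laplacians and determinant completion}
Edge sets, divergences and Loewner inequalities are unchanged when all matrices are replaced by $\Xi\,\cdot\,\Xi$ with $\Xi$ positive diagonal. For $Q\in\cM$, the choice $\Xi=\diag(Q^{-1}\one)$ makes the row sums of $\Xi Q\Xi$ positive. As in \citet{EAR26a}, we may therefore assume that a given $Q\in\cM$ is a Laplacian plus a positive diagonal:
\begin{equation}\label{eq:sddm}
Q=\sum_{e\in E(Q)}w_e\,b_eb_e^\top+\diag(u),\qquad w_e>0,\quad u>0.
\end{equation}
Here $b_e=\mathbf e_a-\mathbf e_b$ for $e=\{a,b\}$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The lower bounds use the following result.

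\begin{theorem}[{\citealp[Theorem 1.1]{CS23}}]\label{thm:cs}
For every graph $H$ with $m$ edges and every $x\in[0,1)$ there is a positive definite matrix $A$ with unit diagonal, with $A_{ab}=x$ on all edges of $H$, and with $\det A\ge(1-x^2)^m$.
\end{theorem}

\section{Optimal sparsification of Gaussian \MTP{} precision matrices}\label{sec:main}

We study the worst-case cost of an edge budget,
\[
\Lambda(d,m):=\sup_{K\in\cM}\ \inf\bigl\{\KL(K\|Q):Q\in\cM,\ |E(Q)|\le m\bigr\}.
\]
All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}[Edges versus divergence]\label{thm:main}
We have
\[
\frac{d^2}{8(m-d/2)}-\frac12\log\Bigl(1+\frac{d^2}{2(m-d)}\Bigr)\ \le\ \Lambda(d,m)\ \le\ \frac{d^2}{8(m-2d)},
\]
the lower bound for $m>d$ and the upper bound for $m>2d$. The lower bound remains true if $Q$ may have entries of either sign.
\end{theorem}

\begin{corollary}\label{cor:rate}
If $m/d\to\infty$ and $m/d^2\to0$, then $\Lambda(d,m)=(1+o(1))\,d^2/(8m)$. For fixed $\delta\in(0,\frac14)$ and $d\to\infty$, the least $m$ with $\Lambda(d,m)\le\delta d$ satisfies
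\[
\frac1{4\delta}+1-o(1)\ \le\ \frac{2m}d\ \le\ \frac1{4\delta}+4+o(1).
\]
\end{corollary}

The upper bound is obtained one edge at a time.

\begin{theorem}[Some edge is always cheap]\label{thm:step}
Let $Q\in\cM$ have average degree $k>4$. Then there is $Q'\in\cM$ with $E(Q')\subsetneq E(Q)$ and
\[
\KL(Q\|Q')\le\frac1{2(k-4)^2}.
\]
\end{theorem}

To put this in context, let $\rho_{ab}$ be a partial correlation of $Q$. The least divergence from $Q$ to a positive definite $Q'$ with $Q'_{ab}=0$ is the conditional mutual information $-\frac12\log(1-\rho_{ab}^2)$. On a $k$-regular graph all edges can have $\rho_{ab}$ arbitrarily close to $1/k$, so Theorem~\ref{thm:step} cannot be improved beyond $1/(2k^2)$. Conversely, averaging shows that some edge has $\rho_{ab}\le1/k$. But the matrix that removes this edge at the cost of its conditional mutual information generally has new edges between the neighbors of $a$ and $b$. The content of the theorem is that this fill-in can be avoided with no loss in the leading constant.

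The same formula shows that the sign condition cannot simply be dropped. For $K=I+t\one\one^\top$ all partial correlations tend to $-1$ as $t\to\infty$, so even one missing edge has unbounded cost.

\begin{algorithm}[ht]
\caption{Backward elimination under \MTP{}}\label{alg}
\begin{algorithmic}[1]
\Require $K\in\cM$ fitted to $T$ (for instance $T=K^{-1}$, or $T=S$ and $K$ the \MTP{}-MLE); budget $m$
\State $Q\gets K$
\While{$|E(Q)|>m$}
\State \textbf{Refit:} for each $e\in E(Q)$, let $Q^e$ maximize $\ell(\cdot;T)$ over $\cM(E(Q)\setminus\{e\})$
\State \textbf{Delete:} replace $Q$ by a matrix $Q^e$ with the largest value of $\ell(Q^e;T)$
\EndWhile
\State \Return $K_m\gets Q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Backward elimination]\label{thm:alg}
Let $M=|E(K)|$ and $2d<m\le M$. Algorithm~\ref{alg} returns $K_m\in\cM(E(K))$ with at most $m$ edges and
\[
\KL(K\|K_m)=\frac{\ell(K;T)-\ell(K_m;T)}2\ \le\ \frac{d^2}8\Bigl(\frac1{m-2d}-\frac1{M-2d}\Bigr).
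\]
\end{theorem}

A single run produces nested graphs that satisfy this bound for all budgets at once. For the budget $m=d-1$ the worst case can be found exactly.

\begin{theorem}[Trees]\label{thm:tree}
For every $d\ge2$, $\Lambda(d,d-1)=\frac12\log(2^{d-1}/d)$. The upper bound is achieved by a forest, and hence by the optimal tree approximation of \citet{CL68}.
\end{theorem}

\subsection{Prediction and model selection}
Let $S$ be the sample covariance of $n$ observations, and run Algorithm~\ref{alg} from the \MTP{}-MLE $\widehat K$. Theorem~\ref{thm:alg} bounds the loss of training log-likelihood for arbitrary data. Combining it with an argument of \citet{SGJ20} bounds the distance to the truth.

\begin{corollary}\label{cor:test}
Let $K^\star\in\cM$ be such that $\Sigma^\star=(K^\star)^{-1}$ has unit diagonal and off-diagonal entries at most $1-g$, where $g\in(0,1]$. If $\nu:=\max_{a,b}|S_{ab}-\Sigma^\star_{ab}|\le g/4$ and $m>2d$, then
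\[
\KL(K^\star\|\widehat K_m)\le\frac{d^2}{8(m-2d)}+\frac{3d\nu}g .
\]
\end{corollary}

For Gaussian samples with $\log d=o(n)$ we have $\nu=O_p(\sqrt{\log d/n})$. For fixed $g$, an average degree of order $\sqrt{n/\log d}$ thus retains the KL rate $d\sqrt{\log d/n}$ that is known for the dense estimator, whether or not $K^\star$ is sparse.

Theorem~\ref{thm:step} also limits how dense a model an information criterion can select.

\begin{corollary}\label{cor:bic}
For every $S$ and every $\pi>0$, each minimizer of $-n\,\ell(Q;S)+\pi|E(Q)|$ over $Q\in\cM$ has average degree at most $\sqrt{n/\pi}+4$. For BIC, where $\pi=\log n$, this is asymptotically sharp: if $d=n\to\infty$ and $S=\frac12(I+\one\one^\top)$, each minimizer has average degree $(1+o(1))\sqrt{n/\log n}$.
\end{corollary}

\subsection{Compatibility with spectral approximation}
The Loewner-order guarantee of \citet{EAR26a} concerns the sparsifier before the refit. It does not extend to the refit, regardless of how the edges are chosen. Write $\Sigma_\rho=(1-\rho)I+\rho\one\one^\top$, and note that $\Sigma_\rho^{-1}\in\cM$ for $\rho\in[0,1)$.

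\begin{proposition}\label{prop:refit}
Let $m\ge d$, $\rho=d/(4m)$ and $K=\Sigma_\rho^{-1}$. For every set $F$ of at most $m$ pairs, the maximizer $Q$ of $\ell(\cdot;\Sigma_\rho)$ over $\cM(F)$ satisfies $\one^\top Q\one\ge\frac{d^2}{8m}\,\one^\top K\one$.
\end{proposition}

At a fixed average degree the distortion therefore grows linearly in $d$. This applies to Algorithm~\ref{alg} as well. If the refit is given up, the optimal constant and a spectral guarantee can be had together.

\begin{theorem}\label{thm:spectral}
Let $K\in\cM$ and $\theta\in(0,\frac14]$, and let $m$ be such that $\varepsilon:=16\theta^{-1}\sqrt{d/m}<1$. There is $\widetilde K\in\cM(E(K))$ with at most $m$ edges and the same diagonal as $K$ such that
\[
(1-\varepsilon)K\preceq\widetilde K\preceq(1+\varepsilon)K
\qquad\text{and}\qquad
\KL(K\|\widetilde K)\le(1+\sqrt2\,\theta)^2\,\frac{d^2}{8(m-4d)} .
\]
\end{theorem}

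With $\theta=(d/m)^{1/4}$ and $m/d\to\infty$, this gives $\varepsilon\to0$ and divergence at most $(1+o(1))\,d^2/(8m)$.

\section{Comparison of the guarantees}

Table~\ref{tab} evaluates the bounds at $m=\eta d$ as $d\to\infty$. The spectral column is $\varepsilon^2/(4(1-\varepsilon))$ with $\varepsilon=2\sqrt\eta/(\eta+1)$, the better of the two spectral bounds quoted in the introduction. The determinant rounding column is $\frac12(1+(\eta-1)\log(1-1/\eta))$. The last two columns are the two sides of Theorem~\ref{thm:main}. They differ by $25\%$ at $\eta=8$ and by $5\%$ at $\eta=32$.

\begin{table}[ht]
\centering\small
\begin{tabular}{rcccc}
\toprule
$\eta$ & Spectral (BSS) & Determinant rounding & Backward elimination & Lower bound\\
\midrule
4 & 0.8000 & 0.0685 & \textbf{0.0625} & 0.0357\\
8 & 0.2659 & 0.0326 & \textbf{0.0208} & 0.0167\\
16 & 0.1046 & 0.0160 & \textbf{0.0089} & 0.0081\\
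32 & 0.0447 & 0.0079 & \textbf{0.0042} & 0.0040\\
\bottomrule
\end{tabular}
\caption{Worst-case KL divergence in nats per variable with $\eta d$ edges. The entries are values of the formulas, not simulations. Bold: best upper bound.}\label{tab}
\end{table}

\section{Discussion}

We have determined the leading-order cost of sparsifying a Gaussian \MTP{} model. To this order the equicorrelated model is the hardest one, backward elimination is optimal in the worst case, and neither new edges nor negative partial correlations help.

\paragraph{Limitations.}
The additive constant in Corollary~\ref{cor:rate} is located only between $1$ and $4$, and our bounds do not match when $m$ is proportional to $d^2$. The results are worst-case statements. They do not show that backward elimination beats Spectral-\MTP{} on a given data set, and it requires many more refits. The constant $16$ in Theorem~\ref{thm:spectral} is too large for practical budgets.

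\begin{thebibliography}{99}
\bibitem[Batson et~al.(2012)]{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.
\bibitem[Chow and Liu(1968)]{CL68} C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14(3):462--467, 1968.
\bibitem[Chu et~al.(2018)]{Chu18} T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, and J.~Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In \emph{FOCS}, 2018.
\bibitem[Csikv\'ari and Szegedy(2023)]{CS23} P.~Csikv\'ari and B.~Szegedy. On Sidorenko's conjecture for determinants and Gaussian Markov random fields. \emph{Random Structures \& Algorithms}, 62, 2023. Numbering as in arXiv:1801.08425.
\bibitem[Durfee et~al.(2017)]{DPPR17} D.~Durfee, J.~Peebles, R.~Peng, and A.~B. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. In \emph{FOCS}, 2017. arXiv:1705.00985.
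\bibitem[Echave-Sustaeta Rodr\'iguez et~al.(2026a)]{EAR26a} I.~Echave-Sustaeta Rodr\'iguez, A.~Abiad, and F.~R\"ottger. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154, 2026.
\bibitem[Echave-Sustaeta Rodr\'iguez et~al.(2026b)]{EAR26b} I.~Echave-Sustaeta Rodr\'iguez, A.~Abiad, and F.~R\"ottger. Spectral sparsification of Laplacian-constrained Gaussian and H\"usler--Reiss graphical models. arXiv:2606.16681, 2026.
\bibitem[Feige(2000)]{Fei00} U.~Feige. Approximating the bandwidth via volume respecting embeddings. \emph{Journal of Computer and System Sciences}, 60(3):510--539, 2000.
\bibitem[Hassibi and Stork(1993)]{HS93} B.~Hassibi and D.~G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. In \emph{Advances in Neural Information Processing Systems 5}, 1993.
\bibitem[Kelner et~al.(2020)]{KKMM20} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}, 2020. arXiv:1905.01282.
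\bibitem[Lau et~al.(2025)]{LWZ25} L.~C. Lau, R.~Wang, and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. In \emph{SOSA}, 2025.
\bibitem[Lauritzen et~al.(2019)]{LUZ19} S.~Lauritzen, C.~Uhler, and P.~Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. \emph{The Annals of Statistics}, 47(4):1835--1863, 2019.
\bibitem[McKay(1983)]{McK83} B.~D. McKay. Spanning trees in regular graphs. \emph{European Journal of Combinatorics}, 4(2):149--160, 1983.
\bibitem[Reis and Rothvoss(2020)]{RR20} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{SODA}, 2020.
\bibitem[Singh and Xie(2020)]{SX20} M.~Singh and W.~Xie. Approximation algorithms for $D$-optimal design. \emph{Mathematics of Operations Research}, 45(4):1512--1534, 2020.
\bibitem[Slawski and Hein(2015)]{SH15} M.~Slawski and M.~Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. \emph{Linear Algebra and its Applications}, 473:145--179, 2015.
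\bibitem[Soloff et~al.(2020)]{SGJ20} J.~A. Soloff, A.~Guntuboyina, and M.~I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.
\bibitem[Wermuth(1976)]{Wer76} N.~Wermuth. Model search among multiplicative models. \emph{Biometrics}, 32(2):253--263, 1976.
\end{thebibliography}

\appendix

\section{Edge deletion: mechanics and complexity}\label{sec:mech}

Fix $Q$ of the form \eqref{eq:sddm} and write $E=E(Q)$. Matrices carry the Frobenius inner product. For edges $e$ and vertices $a$, put
\[
v_e=\sqrt{w_e}\,Q^{-1/2}b_e,\qquad \lambda_e=\|v_e\|^2,\qquad z_a=Q^{1/2}\mathbf e_a/\sqrt{Q_{aa}} .
\]
Thus $\lambda_e$ is the leverage score of $e$, and $z_a$ is a unit vector. A vector $x\in\RR^E$ of relative weight changes defines
\[
\Delta(x)=\sum_ex_ew_eb_eb_e^\top,\qquad A(x)=Q^{-1/2}\Delta(x)Q^{-1/2}=\sum_ex_ev_ev_e^\top .
\]
Suppose that $\min_ex_e=-1$ and $\|A(x)\|_F\le\tau<1$. Then $Q'=Q+\Delta(x)$ is again of the form \eqref{eq:sddm}, with $E(Q')\subsetneq E$. If $\alpha_i$ are the eigenvalues of $A(x)$, then $\sum_i|\alpha_i|^j\le\tau^j$ for $j\ge2$, so
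\begin{equation}\label{eq:cost}
2\KL(Q\|Q')=\sum_i\bigl(\alpha_i-\log(1+\alpha_i)\bigr)\le\sum_{j\ge2}\frac{\tau^j}j\le\frac{\tau^2}{2(1-\tau)} .
\end{equation}

Let $R_e$ be the component of $v_ev_e^\top$ orthogonal to the span of the $d$ matrices $z_az_a^\top$, and let $r_e=\|R_e\|_F$. Since $z_a^\top A(x)z_a=\Delta(x)_{aa}/Q_{aa}$,
\begin{equation}\label{eq:res}
A(x)=\sum_ex_eR_e\qquad\text{whenever $\Delta(x)$ has zero diagonal.}
\end{equation}
The norms $\lambda_e$ of the matrices $v_ev_e^\top$ can sum to almost $d$. The next lemma says that, after truncation, their residuals sum to only about $d/\sqrt2$. This is where the factor of two is gained.

\begin{lemma}\label{lem:budget}
For every $\tau\in(0,1)$ we have $\sum_{e\in E}\min(r_e,\tau)<(1+\tau)\,d/\sqrt2$.
\end{lemma}

\begin{proof}
For $e=\{a,b\}$ let $p_e=w_e/Q_{aa}$, $q_e=w_e/Q_{bb}$ and $s_e=p_e+q_e$. Then
\[
\langle v_e,z_a\rangle^2=p_e,\qquad\langle v_e,z_b\rangle^2=q_e,\qquad\langle z_a,z_b\rangle^2=p_eq_e .
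\]
By Cauchy--Schwarz, $\lambda_e\ge\max(p_e,q_e)\ge s_e/2$. Using $2p_eq_e\le s_e^2/2\le p_e^2+q_e^2$, we also get
\begin{equation}\label{eq:re}
r_e^2\le\bigl\|v_ev_e^\top-p_ez_az_a^\top-q_ez_bz_b^\top\bigr\|_F^2
=\lambda_e^2-p_e^2-q_e^2+2p_e^2q_e^2\le\lambda_e^2-\frac{1-p_eq_e}2\,s_e^2 .
\end{equation}
Since $(Q^{-1})_{aa}\ge1/Q_{aa}$, the representation \eqref{eq:sddm} gives
\begin{equation}\label{eq:foster}
\sum_e\lambda_e=d-\sum_au_a(Q^{-1})_{aa}\le d-\sum_a\frac{u_a}{Q_{aa}}=\sum_es_e=:s<d .
\end{equation}

Let $H=\{e:p_eq_e>\tau\}$, $\sigma=\sum_{e\in H}s_e$ and $r=\sum_{e\notin H}r_e$. Each $e\in H$ has $s_e\ge2\sqrt\tau$, so $\tau|H|\le\sqrt\tau\,\sigma/2$. Outside $H$ the $s_e$ sum to $s-\sigma$, and the $\lambda_e$ sum to at most $s-\sigma/2$. For $e\notin H$, \eqref{eq:re} shows that the planar vector $\bigl(r_e,\,s_e\sqrt{(1-\tau)/2}\bigr)$ has length at most $\lambda_e$. Adding these vectors and using the triangle inequality,
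\[
r^2\le\Bigl(s-\frac\sigma2\Bigr)^2-\frac{1-\tau}2(s-\sigma)^2
=\frac{s^2}2-\frac{\sigma^2}4+\frac\tau2(s-\sigma)^2\le\frac{(1+\tau)s^2}2-\frac{\sigma^2}4 .
\]
By Cauchy--Schwarz,
\[
\sum_e\min(r_e,\tau)\le r+\sqrt\tau\,\frac\sigma2\le\sqrt{1+\tau}\,\sqrt{r^2+\frac{\sigma^2}4}\le\frac{(1+\tau)s}{\sqrt2}<\frac{(1+\tau)d}{\sqrt2}.\qedhere
\]
\end{proof}

The second lemma turns a bound on a sum of norms into a short step that deletes an edge.

\begin{lemma}\label{lem:direction}
Let $(y_e)_{e\in F}$ be vectors in a Euclidean space, and let $W\subseteq\RR^F$ be a subspace of dimension $h\ge1$. There is $x\in W$ with $\min_ex_e=-1$ and
$\bigl\|\sum_ex_ey_e\bigr\|\le\frac1h\sum_e\|y_e\|$.
\end{lemma}

\begin{proof}
Write $Px=\sum_ex_ey_e$. It suffices to find $x\in W$ that satisfies the norm bound and has $\|x\|_\infty\ge1$, since we may then divide $x$ by minus a coordinate of largest modulus. If $P$ is not injective on $W$, take $x$ in its kernel. Otherwise choose a basis $x^1,\dots,x^h$ of $W$ whose images under $P$ are orthonormal, and put $c_e=(\sum_i(x^i_e)^2)^{1/2}$. By the inequalities of Cauchy--Schwarz and Bessel,
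\[
h=\sum_i\langle Px^i,Px^i\rangle=\sum_e\sum_ix^i_e\,\langle y_e,Px^i\rangle\le\sum_ec_e\|y_e\| .
\]
So some $f\in F$ has $c_f\ge h/\sum_e\|y_e\|$. The vector $x=c_f^{-2}\sum_ix^i_f\,x^i$ has $x_f=1$ and $\|Px\|=1/c_f$.
\end{proof}

As stated, Algorithm~\ref{alg} solves at most $M^2$ convex programs. The proof of Theorem~\ref{thm:step} locates a suitable edge by linear algebra on matrices of polynomial size. Deleting that edge and refitting once per round gives the same guarantee with at most $M$ convex programs.

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Assume \eqref{eq:sddm}, and note that $|E|=kd/2$.

First let $4<k\le11$. By \eqref{eq:foster}, some edge $f$ has $\lambda_f\le2/k$. Take $x_f=-1$ and all other coordinates zero. Then \eqref{eq:cost} with $\tau=2/k$ gives $2\KL(Q\|Q')\le2/(k(k-2))$. This is at most $(k-4)^{-2}$, because $k^2-14k+32\le0$ on $[4,11]$.

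Now let $k>11$. Put $y=k-2-\sqrt2>7.5$ and $\tau=\sqrt2/y$, so that $\tau(|E|-d)=(1+\tau)d/\sqrt2$. Let $F=\{e:r_e<\tau\}$. By Lemma~\ref{lem:budget},
\[
\sum_{e\in F}r_e<\tau(|E|-d)-\tau(|E|-|F|)=\tau(|F|-d).
\]
In particular $|F|>d$. The vectors $x$ supported on $F$ for which $\Delta(x)$ has zero diagonal form a subspace of dimension at least $|F|-d$. Lemma~\ref{lem:direction} with $y_e=R_e$, together with \eqref{eq:res}, provides such an $x$ with $\min_ex_e=-1$ and $\|A(x)\|_F\le\tau$. With $c=2-\sqrt2$, \eqref{eq:cost} gives
\[
2\KL(Q\|Q')\le\frac{\tau^2}2+\frac{\tau^3}{3(1-\tau)}
=\frac1{y^2}\Bigl(1+\frac{2\sqrt2}{3(y-\sqrt2)}\Bigr)
\le\frac1{y^2}\Bigl(1+\frac{2c}y\Bigr)\le\frac1{(y-c)^2}=\frac1{(k-4)^2}.
\]
The middle inequality holds because $y-\sqrt2>0.81y$ and $2\sqrt2/2.43<1.17<2c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Every iterate lies in $\cM(E(K))$ and is fitted to $T$. The stated identity is therefore \eqref{eq:fitted}. Consider a round that starts from $Q$ with $j>m$ edges. The matrix $Q'$ of Theorem~\ref{thm:step} is feasible for one of the refits in this round. By \eqref{eq:fitted}, the round lowers $\ell(\cdot;T)$ by at most $2\KL(Q\|Q')\le d^2/(4(j-2d)^2)$. The number of edges falls in every round, so
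\[
\KL(K\|K_m)\le\sum_{j=m+1}^M\frac{d^2}{8(j-2d)^2}\le\frac{d^2}8\int_m^M\frac{dt}{(t-2d)^2}.\qedhere
\]
\end{proof}

\subsection{Lower bounds and trees}

\begin{proposition}\label{prop:lower}
Let $0\le x\le\rho<1$. Every positive definite $Q$ with at most $m$ edges satisfies
\[
2\KL(\Sigma_\rho^{-1}\|Q)\ge m\log(1-x^2)-d\log(1-x)-\log\Bigl(1+\frac{d\rho}{1-\rho}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $A$ be the matrix of Theorem~\ref{thm:cs} for the graph of $Q$. Put $t=(1-\rho)/(1-x)\in(0,1]$ and $B=tA+(1-t)\one\one^\top$. Then $B$ agrees with $\Sigma_\rho$ on the diagonal and on $E(Q)$, and $\det B\ge t^d(1-x^2)^m$. Hence $\tr(Q\Sigma_\rho)=\tr(QB)\ge d+\log\det(QB)$, which gives $2\KL(\Sigma_\rho^{-1}\|Q)\ge\log\det B-\log\det\Sigma_\rho$. Finally, $\det\Sigma_\rho=(1-\rho)^d(1+d\rho/(1-\rho))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}]
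The upper bound follows from Theorem~\ref{thm:alg}, the case $|E(K)|\le m$ being trivial. For the lower bound, let $k=2m/d>2$ and take $x=\rho=1/(k-1)$ in Proposition~\ref{prop:lower}. This gives
\[
2\KL(\Sigma_\rho^{-1}\|Q)\ge d\,\psi(k)-\log\Bigl(1+\frac d{k-2}\Bigr),\qquad\psi(k)=\frac k2\log(1-x^2)-\log(1-x).
\]
The partial derivative of the last expression in $x$ vanishes at $x=1/(k-1)$. So $\psi'(k)=\frac12\log(1-x^2)\le-\frac12(k-1)^{-2}$. Since $\psi(k)\to0$ as $k\to\infty$, we get $\psi(k)\ge1/(2(k-1))$. Substituting $k=2m/d$ proves the theorem.

The logarithmic term in the theorem is $o(d^2/m)$ in the first regime of the corollary, and $o(d)$ when $2m/d$ tends to a limit larger than $2$. Both claims follow, because $\Lambda$ is nonincreasing in $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For $m=d-1$ and $x=\rho$, the bound of Proposition~\ref{prop:lower} equals $(d-1)\log(1+\rho)-\log(1+(d-1)\rho)$. It tends to $\log(2^{d-1}/d)$ as $\rho\to1$.

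For the upper bound, we claim that every \MTP{} Gaussian vector $X$ of length $j\ge2$ has coordinates $a\ne b$ with
\begin{equation}\label{eq:parent}
\frac{\operatorname{Var}(X_a\mid X_b)}{\operatorname{Var}(X_a\mid X_c,\ c\ne a)}\le\frac{2(j-1)}j .
\end{equation}
This is trivial for $j=2$, so let $j\ge3$. Scale the covariance $\Sigma$ to have unit diagonal, and write $K=\Sigma^{-1}$ and $w_{ac}=-K_{ac}$. By Cauchy--Schwarz, $\one^\top K\one\ge1/\Sigma_{11}=1$, so
\[
\sum_a\sum_{c\ne a}w_{ac}(1-\Sigma_{ac})=j-\one^\top K\one\le j-1 .
\]
Choose $a$ whose inner sum is at most $1-1/j$, and $b\neq a$ maximizing $\rho:=\Sigma_{ab}\in[0,1)$. We have $K_{aa}-1=\sum_{c\ne a}w_{ac}\Sigma_{ac}$ and $(1-\rho)\Sigma_{ac}\le\rho(1-\Sigma_{ac})$. Therefore $(1-\rho)(K_{aa}-1)\le\rho(1-1/j)$. The ratio in \eqref{eq:parent} is thus
\[
K_{aa}(1-\rho^2)\le(1+\rho)(1-\rho/j)\le2(1-1/j),
\]
where the middle expression is increasing on $[0,1]$ because $j\ge3$. This proves the claim.

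Declare $b$ the parent of $a$, marginalize out $X_a$, and repeat for $j=d,d-1,\dots,2$. Multiply the density of the last variable by the conditional density of each other variable given its parent. All regression coefficients are nonnegative, so the product is an \MTP{} Gaussian density on a forest. By the chain rule, twice the divergence to it is the sum of the logarithms of the ratios \eqref{eq:parent}. This is at most $\sum_{j=2}^d\log(2(j-1)/j)=\log(2^{d-1}/d)$.
\end{proof}

\subsection{Prediction and model selection}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Every $Q\in\cM$ has $\sum_{a\ne b}|Q_{ab}|\le\tr Q$, since $\one^\top Q\one\ge0$. Hence
\[
d=\tr(K^\star\Sigma^\star)\ge g\tr K^\star,\qquad d=\tr(\widehat K_mS)\ge(g-2\nu)\tr\widehat K_m\ge\tfrac g2\tr\widehat K_m .
\]
So the entries of $K^\star-\widehat K_m$ have absolute values summing to at most $6d/g$. Using $\ell(K^\star;S)\le\ell(\widehat K;S)$ and Theorem~\ref{thm:alg},
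\[
2\KL(K^\star\|\widehat K_m)=\ell(K^\star;S)-\ell(\widehat K_m;S)+\tr\bigl((K^\star-\widehat K_m)(S-\Sigma^\star)\bigr)\le\frac{d^2}{4(m-2d)}+\frac{6d\nu}g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bic}]
A minimizer $Q$ maximizes $\ell(\cdot;S)$ over $\cM(E(Q))$, so it is fitted to $S$. Suppose its average degree $k$ exceeds $\sqrt{n/\pi}+4$. By \eqref{eq:fitted}, passing to the matrix $Q'$ of Theorem~\ref{thm:step} raises $-n\ell$ by at most $n/(k-4)^2<\pi$ and saves an edge, a contradiction.

In the example, $S=\Sigma_{1/2}$. With $y=\sqrt{\log n/n}$, the matrix $Q$ minimizes $J=2\KL(S^{-1}\|Q)+y^2|E(Q)|$. Theorem~\ref{thm:main} with budget $\lceil d/(2y)\rceil+2d$ shows that $J\le(1+o(1))\,dy$. Fix $c>0$ and apply Proposition~\ref{prop:lower} with $x=(1+c)y$ and $\rho=\frac12$:
\[
J\ge(1+c)\,dy-(2c+c^2+o(1))\,y^2|E(Q)|-\log(1+d).
\]
Since $\log(1+d)=o(dy)$, we get $2|E(Q)|/d\ge(2-o(1))/((2+c)y)$. Now let $c\to0$.
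\end{proof}

\subsection{Spectral approximation}

\begin{proof}[Proof of Proposition~\ref{prop:refit}]
Let $e=\{a,b\}\in E(Q)$, put $w_e=-Q_{ab}$, and let $U$ be the set of the other vertices. Since $Q$ is fitted to $\Sigma_\rho$, the Schur complement $Q_{ee}-Q_{eU}Q_{UU}^{-1}Q_{Ue}$ is the inverse of $\bigl(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\bigr)$. The subtracted matrix is entrywise nonnegative, so $w_e\le\rho/(1-\rho^2)$, as in \citet[Theorem 7.2]{CS23}. From $d=\tr(Q\Sigma_\rho)=\tr Q-2\rho\sum_ew_e$ we obtain
\[
\one^\top Q\one=d-2(1-\rho)\sum_ew_e\ge d-2m\rho=d/2 .
\]
On the other hand, $\one^\top K\one=d/(1+(d-1)\rho)\le1/\rho=4m/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Scale $K$ into the form \eqref{eq:sddm}. The hypotheses give $m>4096\,d$. For a symmetric matrix $B$, write $\overline B=(K^{-1/2}BK^{-1/2})\oplus(-K^{-1/2}BK^{-1/2})$. Put $\phi=\theta\sqrt{dm}/4$ and $\delta_j=32\phi/(\theta j)^2$. Then $2d/\phi=\varepsilon/2$ and $\sum_{j>m}\delta_j\le\varepsilon/2$.

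We maintain a matrix $Q$ of the form \eqref{eq:sddm} and a barrier $\beta$ with
\begin{equation}\label{eq:inv}
\beta I-\overline{Q-K}\succ0,\qquad\tr\bigl(\beta I-\overline{Q-K}\bigr)^{-1}\le\phi .
\end{equation}
Initially $Q=K$ and $\beta=\varepsilon/2$. While $Q$ has $j>m$ edges, we remove at least one edge and increase $\beta$ by $\delta_j$. Thus $\beta\le\varepsilon$ throughout, and \eqref{eq:inv} implies $(1-\varepsilon)K\preceq Q\preceq(1+\varepsilon)K$.

\emph{Choice of the step.} We use the notation of Appendix~\ref{sec:mech} for the current $Q$. Let $G=((\beta+\delta_j)I-\overline{Q-K})^{-1}=G_+\oplus G_-$. Applying $1/(t-\delta_j)\ge1/t+\delta_j/t^2$ to the eigenvalues of $G^{-1}$ gives
\begin{equation}\label{eq:shift}
\tr G+\delta_j\tr G^2\le\phi .
\end{equation}
With $N_e=\overline{w_eb_eb_e^\top}$, define the triples of matrices
\[
y_e=\Bigl(R_e,\ \ \frac{\theta d}{4\sqrt{\tr G^2\,\tr G}}\,GN_eG^{1/2},\ \ \frac{\theta d}{4\tr G}\,G^{1/2}N_eG^{1/2}\Bigr).
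\]
The vectors $a_e=\sqrt{w_e}K^{-1/2}b_e$ satisfy $\sum_ea_ea_e^\top\preceq K^{-1/2}QK^{-1/2}\preceq2I$. By Cauchy--Schwarz,
\[
\sum_e\|GN_eG^{1/2}\|_F\le\sum_{e,\pm}\|G_\pm a_e\|\,\|G_\pm^{1/2}a_e\|\le2\sqrt{\tr G^2\,\tr G},
\]
and likewise $\sum_e\|G^{1/2}N_eG^{1/2}\|_F\le2\tr G$. So the second and third components of the $y_e$ have norms summing to at most $\theta d$.

Let $\tau=(2^{-1/2}+\theta)d/(j-3d)$ and $F=\{e:r_e<\tau\}$. Then $\tau\le d/j$ and $\tau(j-2d)\ge(1+\tau)d/\sqrt2+\theta d$. Lemma~\ref{lem:budget} gives
\[
\sum_{e\in F}\|y_e\|<\frac{(1+\tau)d}{\sqrt2}-\tau(j-|F|)+\theta d\le\tau(|F|-2d).
\]
Let $W$ consist of the $x$ supported on $F$ for which $\Delta=\Delta(x)$ has zero diagonal and
\[
\tr(G^2\overline\Delta)=0,\qquad\tr\bigl(\Delta(K^{-1}-Q^{-1})\bigr)=0 .
\]
Then $\dim W\ge|F|-d-2\ge|F|-2d>0$. Lemma~\ref{lem:direction} provides $x\in W$ with $\min_ex_e=-1$ and $\|\sum_ex_ey_e\|\le\tau$. Put $Q'=Q+\Delta$ and $Z=G^{1/2}\overline\Delta G^{1/2}$. Reading off the three components, and using \eqref{eq:res},
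\[
\|A(x)\|_F\le\tau,\qquad\|G^{1/2}Z\|_F^2\le\tfrac12\delta_j\tr G^2,\qquad\|Z\|_F\le\frac{4\phi}{\theta j}\le\sqrt{d/m}<\tfrac12 .
\]

\emph{The barrier.} We have $(\beta+\delta_j)I-\overline{Q'-K}=G^{-1/2}(I-Z)G^{-1/2}\succ0$ and $(I-Z)^{-1}\preceq I+Z+2Z^2$. The trace of the inverse of the former matrix is therefore at most
\[
\tr G+\tr(G^2\overline\Delta)+2\|G^{1/2}Z\|_F^2\le\tr G+\delta_j\tr G^2\le\phi
\]
by \eqref{eq:shift}. So \eqref{eq:inv} is preserved, as is the diagonal of $Q$.

\emph{The divergence.} The condition $\tr(\Delta K^{-1})=\tr(\Delta Q^{-1})$ gives $\KL(K\|Q')=\KL(K\|Q)+\KL(Q\|Q')$. By \eqref{eq:cost}, the final matrix $\widetilde K$ satisfies
\[
\KL(K\|\widetilde K)\le\frac1{4(1-d/m)}\sum_{j>m}\frac{(2^{-1/2}+\theta)^2d^2}{(j-3d)^2}\le\frac{(1+\sqrt2\,\theta)^2d^2}{8(1-d/m)(m-3d)} .
\]
The claim follows from $(1-d/m)(m-3d)\ge m-4d$.
\end{proof}

\end{document}
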